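# Energy Decay and Accelerated Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Kılınç-Karzan and Carbonell showed that a first-order method separates $n$ unit vectors of margin $\rho>0$ in $O(\sqrt{\log n}/\rho)$ iterations, and certifies inseparability to accuracy $\epsilon$ in $O(\sqrt{\log n}/\epsilon)$ iterations. We derive this from the fact that the log-sum-exp loss plus a kinetic energy never increases. For a parameter-free momentum method, the proof is one chain of two inequalities. For their Mirror Prox algorithm, two applications of an elementary inequality give their bound $\Omega\mathcal L$ for every admissible choice of parameters. Neither proof uses prox-mapping inequalities, Pinsker's inequality or regret bounds. We also show that the numerical constant printed in their theorem is too small for Mirror Prox, and we attain it by changing one coefficient of the momentum method.

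## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $n\ge2$, have columns $A_1,\dots,A_n$ of Euclidean norm one, each a training point multiplied by its label. A linear classifier for these data solves the *Linear Dual Feasibility Problem* (LDFP)

$$A^Ty>0. \tag{1}$$

When no classifier exists, one wants an *$\epsilon$-solution* of the *Linear Alternative Problem* (LAP). This is a point $x$ of the simplex $\Delta_n$ with

$$\|Ax\|\le\epsilon. \tag{2}$$

The two cases are distinguished by the *margin* $\rho=\max_{\|w\|=1}\min_jA_j^Tw$, which is positive exactly when (1) is solvable.

The main theorem of Yu et al. (2014, Theorem 3) concerns their algorithm *Mirror Prox for Feasibility Problems* (MPFP). It states that MPFP solves (1) within $\Omega\mathcal L/\rho+1$ iterations if $\rho>0$, and solves (2) within $\Omega\mathcal L/\epsilon+1$ iterations if $\rho<0$. Here $\Omega$ measures the size of the domain and $\mathcal L$ is a Lipschitz constant. The statement also includes the estimate $\Omega\mathcal L\le\sqrt{\log n}+\sqrt{1/2}$.

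In this paper we prove the theorem in the way Novikoff (1962) analyzed the perceptron. He observed that a sum of $t$ updates has norm at least $t\rho$, and at most $\sqrt t$ as long as mistakes continue. We keep the first observation, and use an energy inequality to replace $\sqrt t$ by a quantity independent of $t$. The results are as follows.

- Theorem 1 gives both rates for a momentum method. At equal cost per iteration, its constant is smaller than the printed one.
- Theorem 2 gives the bounds $\Omega\mathcal L/\rho+1$ and $\Omega\mathcal L/\epsilon+1$ for MPFP itself, with its projections, averaging and stopping rule.
- The printed numerical constant is false for MPFP, and the correct value is $\sqrt{2\log n}$ (Proposition 1). A variant of the momentum method achieves $\sqrt{\log n+1/2}$, and so meets the printed bound (Proposition 2).

The proofs are in the appendix. Those of Theorems 1 and 2 occupy Section 8 and do not depend on the propositions.

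## 2. Related Work

Earlier work bears on this paper in two ways: it contains other proofs of the rate, and it contains the energy functions that we use. Table 1 compares the proofs.

| Source | Iterations for LDFP | Main ingredients |
|---|---|---|
| Soheili & Peña (2012) | $2\sqrt{2\log n}/\rho$ | excessive gap induction, varying smoothing parameter |
| Yu et al. (2014) | $\Omega\mathcal L/\rho$ | theorem of Nemirovski (2004), strong convexity of entropy |
| Hanashiro & Abernethy (2020) | $O(\log n/\rho)$ | two regret bounds, strong convexity of entropy |
| Ji et al. (2021) | $O(\sqrt{\log n}/\rho)$ | acceleration of the dual problem in $\ell_1$ geometry |
| Wang et al. (2023) | $O(\sqrt{\log n}/\rho)$ | two weighted regret bounds, strong convexity of entropy |
| **Theorem 1** | $\sqrt{2\log n}/\rho$ | each side of (3) below, once |
| **Theorem 2** | $\Omega\mathcal L/\rho$ | Lemma 2, twice |

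*Table 1. Analyses of accelerated perceptrons, ignoring rounding.*

In the first group, the simplest proofs we know are those of Hanashiro & Abernethy (2020) and Wang et al. (2023), the latter of which also covers MPFP. They are short once the regret bounds for the two players have been established. Our Algorithm 1 is Nesterov's method with momentum one. Apart from its starting point and output, it is also the Optimistic Perceptron of Hanashiro and Abernethy, so our contribution is its analysis. Sakabe (2026) obtains related certificates from Nesterov's method on general unbounded convex functions, through a dual norm-minimization problem. Karmarkar et al. (2026) improve the dependence of the number of matrix-vector products on the accuracy, using much more elaborate methods.

In the second group, Jin et al. (2018) use the decrease of function value plus kinetic energy along Nesterov's method to escape saddle points. Inequality (8) below is the convex, frictionless case of that decrease. For bilinear games, the sum of the conjugate regularizers serves as an energy in Bailey & Piliouras (2019) and Wibisono et al. (2022). Lazarsfeld et al. (2026) show that optimistic multiplicative weights dissipates it. The cancellation in our proof of Theorem 2 is a conjugate form of the one in Nemirovski (2004). What we add is the observation that, for (1) and (2), the energy inequality already yields both certificates with no comparison point, even when the iterates are projected.

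## 3. Notation and Preliminaries

Norms without subscripts are Euclidean, logarithms are natural, and $\epsilon>0$. A function is *1-smooth* if its gradient is 1-Lipschitz. Integration along a segment shows that a convex 1-smooth function $G$ satisfies

$$0\le G(z)-G(q)-\langle\nabla G(q),z-q\rangle\le\tfrac12\|z-q\|^2. \tag{3}$$

For $u\in\mathbb R^m$, define the loss, the weights $\sigma(u)\in\Delta_n$, and the weighted mean of the data by

$$f(u)=\log\sum_{j=1}^ne^{-A_j^Tu},\qquad \sigma(u)_j=e^{-A_j^Tu-f(u)},\qquad g(u)=A\sigma(u).$$

**Lemma 1.**

*(a) $f(0)=\log n$ and $f(u)\ge-\min_jA_j^Tu$.*

*(b) $f$ is convex and 1-smooth, with $\nabla f=-g$.*

*(c) $\|Ax\|\ge\rho$ for all $x\in\Delta_n$.*

## 4. The Energy Framework

As motivation, release a particle from rest at the origin in the potential $f$, so that $\ddot u=g(u)$. Its energy $f(u)+\frac12\|\dot u\|^2$ stays equal to $\log n$. Until $u$ separates the data we have $f(u)\ge0$, so the speed is at most $\sqrt{2\log n}$. But the velocity at time $t$ is $t$ times a convex combination of the columns. The following discretization preserves this argument.

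**Algorithm 1.** Set $u_0=v_0=0$. For $t=1,2,\dots$, compute

$$p_t=u_{t-1}+v_{t-1},\qquad u_t=p_t+g(p_t),\qquad v_t=v_{t-1}+g(p_t).$$

The candidate for LDFP is $u_t$, and the candidate for LAP is $\bar x_t=\frac1t\sum_{s\le t}\sigma(p_s)$.

**Theorem 1.** *For every $t\ge1$, either $A^Tu_t>0$ or $\|A\bar x_t\|\le\sqrt{2\log n}/t$. In particular:*

*(a) If $\rho>0$, then $u_t$ solves LDFP for all $t>\sqrt{2\log n}/\rho$.*

*(b) If $\rho\le0$, then $\bar x_t$ is an $\epsilon$-solution of LAP for all $t\ge\sqrt{2\log n}/\epsilon$.*

**Complexity per iteration.** If $A^Tu_t$ and $A^Tv_t$ are stored, a step needs one product with $A$ and one with $A^T$, including the tests of (1) and (2). An iteration of MPFP needs two of each. Algorithm 1 therefore solves LDFP for the cost of at most $\sqrt{(\log n)/2}\,/\rho+1$ iterations of MPFP. The same holds for LAP with $\epsilon$ in place of $\rho$.

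## 5. Mirror Prox for Linear Feasibility Problems

We now apply the same energy to the original algorithm. We first rewrite its iteration, then state the convergence theorem, and finally examine the constant.

### 5.1. MPFP in Position and Velocity Form

MPFP works on the product of $\Delta_n$ and the unit ball of $\mathbb R^m$. Given weights $\alpha_x,\alpha_y>0$, this domain carries the norm $(\alpha_x\|x\|_1^2+\alpha_y\|y\|^2)^{1/2}$ and has size $\Omega=\alpha_x\log n+\alpha_y/2$. The step size is $1/\mathcal L$, where $\mathcal L$ is any Lipschitz constant of $F(x,y)=[A^Ty;-Ax]$ from this norm to its dual. Put $a=1/(\mathcal L\alpha_x)$ and $b=1/(\mathcal L\alpha_y)$. Then

$$\Omega\mathcal L=\frac{\log n}{a}+\frac1{2b},\qquad ab\le1. \tag{4}$$

The inequality holds because $[x;A_1]$ and $[x;0]$ are at distance $\sqrt{\alpha_y}$, while their images under $F$ are at distance $1/\sqrt{\alpha_x}$.

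Let $\Pi$ be the projection onto the unit ball. A prox step from $[x;y]$ using $F(x',y')$ multiplies each $x_j$ by $e^{-aA_j^Ty'}$, renormalizes, and replaces $y$ by $\Pi(y+bAx')$. In particular, it sends $\sigma(u)$ to $\sigma(u+ay')$.

MPFP starts at $[\sigma(0);0]$ and takes two prox steps from each point. The first uses $F$ at that point and yields a trial point $[\hat x_t;\hat y_t]$. The second uses $F$ at the trial point and yields the next point $[\sigma(u_t);y_t]$. Thus, with $u_0=y_0=0$, MPFP is exactly

$$\begin{aligned}
\hat x_t&=\sigma(u_{t-1}+ay_{t-1}), & \hat y_t&=\Pi\big(y_{t-1}+b\,g(u_{t-1})\big),\\
u_t&=u_{t-1}+a\hat y_t, & y_t&=\Pi\big(y_{t-1}+bA\hat x_t\big).
\end{aligned} \tag{5}$$

Its outputs are $\bar x_t=\frac1t\sum_{s\le t}\hat x_s$ and $\bar y_t=\frac1t\sum_{s\le t}\hat y_s=u_t/(at)$. It stops when $A^T\bar y_t>0$, or when the residual

$$\epsilon_{\rm sad}(t)=\|A\bar x_t\|-\min_jA_j^T\bar y_t$$

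is at most $\epsilon$.

### 5.2. Convergence Analysis for MPFP

In (5), $y_t$ is a velocity subject to a speed limit. The appropriate kinetic energy is the Huber function

$$\psi(r)=\tfrac12\|\Pi r\|^2+\|r-\Pi r\|, \tag{6}$$

which equals $\frac12\|r\|^2$ in the ball and $\|r\|-\frac12$ outside it. Its gradient is $\Pi$, which is monotone and nonexpansive, so $\psi$ is convex and 1-smooth. By (6), a projection removes as much energy as it removes speed.

We apply one inequality to both $f$ and $\psi$. It combines two standard consequences of smoothness (Nesterov, 2004, Theorem 2.1.5), and we include its proof.

**Lemma 2.** *If $G$ is convex and 1-smooth on $\mathbb R^m$, then for all $p,q,r$,*

$$G(r)-G(p)\le\langle\nabla G(q),r-p\rangle+\tfrac12\|r-q\|^2-\tfrac12\|\nabla G(q)-\nabla G(p)\|^2. \tag{7}$$

This yields the main theorem of Yu et al. (2014).

**Theorem 2.** *With step size $1/\mathcal L$, the iterates of MPFP satisfy $\epsilon_{\rm sad}(t)\le\Omega\mathcal L/t$ for all $t\ge1$. Consequently:*

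*(a) If $\rho>0$, then $\bar y_t$ solves LDFP for all $t>\Omega\mathcal L/\rho$, so MPFP stops within $\Omega\mathcal L/\rho+1$ iterations. Its output solves LDFP whenever $\epsilon<\rho$.*

*(b) If $\rho\le0$, then MPFP stops within $\Omega\mathcal L/\epsilon+1$ iterations with an $\epsilon$-solution of LAP.*

If $0<\rho\le\epsilon$, the residual test may end the run early with an $\epsilon$-solution of LAP. This is a property of the stopping rule and is left implicit in the original statement.

### 5.3. The Numerical Constant

The appendix of Yu et al. (2014) takes $\mathcal L=\sqrt{\log n}+\sqrt{1/2}$, with weights that give $a=\sqrt{\log n}$ and $b=\sqrt{1/2}$. For $n\ge8$ we then have $ab>1$, so by (4) this number is not a Lipschitz constant. The printed iteration bound fails whether one corrects the step size or keeps it.

**Proposition 1.**

*(a) The least value of $\Omega\mathcal L$ over all weights and Lipschitz constants is $\sqrt{2\log n}$. This exceeds $\sqrt{\log n}+\sqrt{1/2}$ for $n\ge19$.*

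*(b) For every $c<\sqrt2$, there are separable instances with arbitrarily large $n$ on which MPFP finds no classifier in $c\sqrt{\log n}/\rho$ iterations, whatever the weights and Lipschitz constant.*

*(c) There is a $c>0$ such that, for all large $n$, iteration (5) with $a=\sqrt{\log n}$ and $b=\sqrt{1/2}$ finds no classifier in $c\log n/\rho$ iterations on some separable instance.*

With the corrected step size, the rates $O(\sqrt{\log n}/\rho)$ and $O(\sqrt{\log n}/\epsilon)$ stand. The printed constant can also be attained, at half the cost per iteration of MPFP.

**Proposition 2.** *If Algorithm 1 uses $p_t=u_{t-1}+2v_{t-1}$, then Theorem 1 holds with $\sqrt{2\log n}$ replaced by $\sqrt{\log n+1/2}$, which is at most $\sqrt{\log n}+\sqrt{1/2}$.*

The factor two is borrowed from the optimized gradient method of Kim & Fessler (2016). The gradient correction to the energy in the proof follows Park et al. (2023).

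## 6. Generalized Feasibility Problems

**Kernelized problems.** The vectors $u_t$, $v_t$ and $y_t$ are linear combinations of the columns, and the algorithms use only their inner products. Both theorems therefore hold in a feature space, at a cost of $O(n^2)$ per iteration given the Gram matrix.

**Conic problems.** Replace $\Delta_n$ by a compact convex base $X$ of a cone. Let $\omega$ be continuous and 1-strongly convex on $X$ for a norm $\|\cdot\|_X$ with $\|Ax\|\le\|x\|_X$ for all $x$. Set

$$f(u)=\max_{x\in X}\{-\langle u,Ax\rangle-\omega(x)\}+\max_X\omega,$$

and let $\sigma(u)$ be the maximizer. By Nesterov (2005, Theorem 1), $f$ is convex and 1-smooth with gradient $-A\sigma(u)$. Also $f(u)\ge-\min_{x\in X}\langle u,Ax\rangle$. The proof of Theorem 1 then shows that either $\langle u_t,Ax\rangle>0$ on all of $X$, or $\|A\bar x_t\|\le\sqrt{2(\max_X\omega-\min_X\omega)}/t$.

## 7. Conclusions

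The accelerated perceptron bounds follow from Novikoff's argument and the decay of one energy. The position is the candidate classifier, and the accumulated force gives the candidate infeasibility certificate. The same reasoning covers Mirror Prox because its projection dissipates as much energy as it removes speed. That proof uses the bilinear objective and the ball, and does not replace Nemirovski's theorem for general monotone operators.

# Appendix

## 8. Proofs of the Lemmas and Theorems

**Proof of Lemma 1.**

(a) At $u=0$ the sum defining $f$ equals $n$. In general it is at least its largest term.

(b) Differentiation gives $\nabla f=-g$. It also shows that $d^T\nabla^2f(u)\,d$ is the variance of $A_j^Td$ when $j$ has law $\sigma(u)$. This variance lies in $[0,\|d\|^2]$.

(c) If the unit vector $w$ attains the margin, then $\|Ax\|\ge w^TAx\ge\rho$. □

**Proof of Theorem 1.** Let $h=g(p_t)=-\nabla f(p_t)$. Apply (3) at $q=p_t$, first its upper bound with $z=u_t$ and then its lower bound with $z=u_{t-1}$:

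$$\begin{aligned}
f(u_t)\le f(p_t)-\tfrac12\|h\|^2&\le f(u_{t-1})-\langle h,v_{t-1}\rangle-\tfrac12\|h\|^2\\
&=f(u_{t-1})+\tfrac12\|v_{t-1}\|^2-\tfrac12\|v_t\|^2.
\end{aligned} \tag{8}$$

Hence $f(u_t)+\frac12\|v_t\|^2\le\log n$. Unless $A^Tu_t>0$, we have $f(u_t)\ge0$, and so $t\|A\bar x_t\|=\|v_t\|\le\sqrt{2\log n}$. Part (a) follows because $\|A\bar x_t\|\ge\rho$. Part (b) follows because (1) has no solution when $\rho\le0$. □

**Proof of Lemma 2.** Let $D(z)$ be the middle expression in (3). It is nonnegative, convex and 1-smooth, so

$$0\le D(p-\nabla D(p))\le D(p)-\tfrac12\|\nabla D(p)\|^2.$$

Therefore $D(r)-D(p)\le\frac12\|r-q\|^2-\frac12\|\nabla D(p)\|^2$, which is (7). □

**Proof of Theorem 2.** Write $u=u_{t-1}$, $y=y_{t-1}$, $h=g(u)$, $\hat h=g(u+ay)=A\hat x_t$ and $r_t=y+b\hat h$, so that $y_t=\Pi r_t$. Apply Lemma 2 to $f$ at $(u,\,u+ay,\,u_t)$ and to $\psi$ at $(y,\,y+bh,\,r_t)$:

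$$\begin{aligned}
\frac{f(u_t)-f(u)}a&\le-\langle\hat h,\hat y_t\rangle+\frac a2\|\hat y_t-y\|^2-\frac1{2a}\|\hat h-h\|^2,\\
\frac{\psi(r_t)-\psi(y)}b&\le\phantom{-}\langle\hat h,\hat y_t\rangle-\frac1{2b}\|\hat y_t-y\|^2+\frac b2\|\hat h-h\|^2.
\end{aligned}$$

Since $ab\le1$, the right sides have a nonpositive sum. Summing over the iterations and using (6) gives the energy inequality

$$\frac{f(u_t)}a+\frac1b\Big(\tfrac12\|y_t\|^2+\sum_{s\le t}\|r_s-y_s\|\Big)\le\frac{\log n}a.$$

Now $bt\,A\bar x_t=\sum_{s\le t}(r_s-y_{s-1})=y_t+\sum_{s\le t}(r_s-y_s)$, and $\|y_t\|\le\frac12+\frac12\|y_t\|^2$. The triangle inequality, (4) and Lemma 1(a) give

$$t\|A\bar x_t\|\le\frac1{2b}+\frac{\log n-f(u_t)}a\le\Omega\mathcal L+t\min_jA_j^T\bar y_t.$$

This is the bound $\epsilon_{\rm sad}(t)\le\Omega\mathcal L/t$.

(a) By Lemma 1(c), $\min_jA_j^T\bar y_t\ge\rho-\epsilon_{\rm sad}(t)$. The right side is positive if $t>\Omega\mathcal L/\rho$, and also if $\epsilon_{\rm sad}(t)\le\epsilon<\rho$.

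(b) Here $\min_jA_j^T\bar y_t\le0$ for all $t$, so only the residual test can end the run. It does so by iteration $\lceil\Omega\mathcal L/\epsilon\rceil$, and then $\|A\bar x_t\|\le\epsilon_{\rm sad}(t)\le\epsilon$. □

## 9. Proofs Concerning the Constant

**Proof of Proposition 1.**

(a) By (4) and the arithmetic-geometric mean inequality, $\Omega\mathcal L\ge\sqrt{2\log n/(ab)}\ge\sqrt{2\log n}$. Since $\|A^Ty\|_\infty\le\|y\|$ and $\|Ax\|\le\|x\|_1$, the number $(\alpha_x\alpha_y)^{-1/2}$ is a Lipschitz constant. With it, $\alpha_x=1/(2\log n)$ and $\alpha_y=1$ give equality. The comparison with the printed value reduces to $\log n>\frac32+\sqrt2$, that is, to $n\ge19$.

(b) Fix $\tau\in(0,\frac12]$ and let $n=2k+1$. Take $k$ copies of each of the two columns $(\tau,0,\pm\sqrt{1-\tau^2})$, and let $A_n=(-\tau^2,\sqrt{1-\tau^4},0)$. The direction $(1,2\tau,0)$ shows that $\rho\ge\tau/\sqrt{1+4\tau^2}$.

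By symmetry, all of $u_t,y_t,\hat y_t$ have third coordinate zero. Put $d=\tau e_1-A_n$. At any point $p$ with third coordinate zero,

$$g(p)=(1-\lambda)\tau e_1+\lambda A_n,\qquad\text{where }\ \frac{\lambda}{1-\lambda}=\frac{e^{\langle d,p\rangle}}{n-1}.$$

Two facts follow. First, $\langle d,g(p)\rangle\le\kappa:=\tau^2+\tau^3$. Second, $\langle A_n,g(p)\rangle\le0$ whenever $\langle d,p\rangle\le\log((n-1)\tau^3)$.

Because $\Pi$ multiplies its argument by a scalar in $(0,1]$, both $\langle d,y_t\rangle$ and $\langle d,\hat y_t\rangle$ are at most $b\kappa t$. As $ab\le1$, every point $p$ at which $g$ is evaluated in the first $t$ iterations has $\langle d,p\rangle\le\kappa t(t+1)/2$. The output $\bar y_t$ is a nonnegative combination of these values of $g$. Thus $\langle A_n,\bar y_t\rangle\le0$ as long as $\kappa t(t+1)/2\le\log((n-1)\tau^3)$.

As $n\to\infty$, the first classifier therefore appears at a time $t$ with

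$$t\rho\ge(1-o(1))\sqrt{\frac{2\log n}{(1+\tau)(1+4\tau^2)}}.$$

Taking $\tau$ small proves the claim.

(c) Put $\rho=1/\log n$ and $\beta=\sqrt{1-\rho^2}$. Take $n_\pm$ copies of $(\rho,\pm\beta)$, with $n_++n_-=n$. The margin is $\rho$. Choose the multiplicities so that, as $n\to\infty$,

$$w:=\frac{\log(n_+/n_-)}{2a\beta}\to\tfrac92-3b.$$

This is possible because it requires only $n_-=ne^{-O(\sqrt{\log n})}$, which tends to infinity. With superscripts denoting coordinates, set $Y=y^{(2)}$ and $W=u^{(2)}/a-w$. Then $g(u)=(\rho,-\beta\tanh(a\beta W))$.

Consider first the limiting recursion, in which $\pi$ is the projection onto $[-1,1]$:

$$(Y,W)\mapsto\big(\pi(Y-b\operatorname{sgn}(W+Y)),\ W+\pi(Y-b\operatorname{sgn}W)\big).$$

From $(0,3b-\frac92)$ it passes through $(b,4b-\frac92)$ and $(1,4b-\frac72)$, and continues as follows.

| $t$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
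| $Y$ | $1-b$ | $1-2b$ | $1-b$ | $1-2b$ | $1-b$ | $1-2b$ | $1-b$ | $1-2b$ | $-1$ | $b-1$ |
| $W$ | $4b-\frac52$ | $2b-\frac32$ | $b-\frac12$ | $\frac12-b$ | $\frac32-2b$ | $\frac52-4b$ | $\frac72-5b$ | $\frac92-5b$ | $\frac72-5b$ | $\frac52-4b$ |

State 12 is the negative of state 3 and the map is odd, so the orbit is periodic from $t=3$. Throughout, $|W|$ and $|W+Y|$ exceed $0.03$. At $t=2,11,20,\dots$, the number projected to obtain $Y$ has modulus at least $3b-1>1.12$.

We compare (5) with this orbit by induction, for as long as the errors in $W$ and $Y$ are below $0.01$. All implied constants are absolute, and $n$ is large.

1. Each value of $\beta\tanh(\cdot)$ differs from the corresponding sign by $O(\rho^2)$, since $e^{-0.02a\beta}=o(\rho^2)$.
2. Each step adds at most $b\rho$ to $y^{(1)}$, and every ninth projection divides it by at least $1.1$. Hence $0\le y^{(1)},\hat y^{(1)}\le100\rho$.
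3. Consequently, the second coordinate of each projection differs from the value given by $\pi$ by $O(\rho^2)$.
4. Every ninth projection resets $Y$ to $\pm1+O(\rho^2)$, regardless of its previous error. So the error in $Y$ stays $O(\rho^2)$, and the error in $W$ is $o(1)+O(t\rho^2)$.

The induction therefore continues for $t\le c/\rho^2$, where $c>0$ is a small absolute constant. For such $t\ge1$ we have $u_t^{(2)}/a=W+w\ge0.6$ and $u_t^{(1)}/a\le100\rho t$. Decreasing $c$ if necessary,

$$\langle(\rho,-\beta),u_t\rangle/a\le100c-0.6\beta<0.$$

No classifier is found in $c/\rho^2=c\log n/\rho$ iterations. □

**Proof of Proposition 2.** Let $h_t=g(p_t)$ and $E_t=f(p_t)-\frac12\|h_t\|^2+\|v_t\|^2$. Since $p_{t+1}-p_t=h_t+2v_t$, Lemma 2 applied to $f$ at $(p_t,p_{t+1},p_{t+1})$ gives

$$\begin{aligned}
f(p_{t+1})-f(p_t)&\le-\langle h_{t+1},h_t+2v_t\rangle-\tfrac12\|h_{t+1}-h_t\|^2\\
&=\|v_t\|^2-\|v_{t+1}\|^2+\tfrac12\|h_{t+1}\|^2-\tfrac12\|h_t\|^2.
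\end{aligned}$$

Thus $E_{t+1}\le E_t$. By (3), and because $p_1=0$ and $v_1=h_1$,

$$f(u_t)+\|v_t\|^2\le E_t\le E_1\le\log n+\tfrac12.$$

Unless $A^Tu_t>0$, it follows that $t\|A\bar x_t\|=\|v_t\|\le\sqrt{\log n+1/2}$. Parts (a) and (b) follow as in Theorem 1. □
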